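# Weak Differentiability of Product Measures Beyond the Supremum Norm

Claude

*Autonomous unpublished manuscript*

Heidergott and Leahu proved that weak differentiability of every order and weak analyticity pass from probability measures to their finite products, with no loss in the radius of convergence. Their cost functions carry a weighted supremum norm. We determine what survives for smaller classes of costs, such as Lipschitz costs, against which many more distributions are differentiable.

For analyticity there is a dichotomy. Let $\mathscr D$ be a Banach space of continuous functions on a compact metric space that contains the constants and whose norm dominates the supremum norm. If $k\ge2$ families of probability measures are $\mathscr D$-analytic with radius $R$, then the best radius that can be guaranteed for their product is $R$ when $\mathscr D$ is closed under uniform limits, and exactly $R\tan(\pi/(4k))$ in every other case. For Lipschitz costs, the expected completion time of $k$ parallel activities attains the smaller value.

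For bounded Lipschitz costs we also prove the first-order product rule on all separable metric spaces, and we show that it extends to no higher order. For each $n\ge2$ there is an $n$ times continuously differentiable family on a compact metric space, and a Lipschitz cost of at most three independent samples, whose expectation has an $n$th derivative at almost no parameter value.

*Key words*: weak derivatives; product measures; Lipschitz costs; Taylor series approximations

*MSC2020 subject classification*: Primary: 60A10; secondary: 28A15, 32D15

## 1. Introduction.

Many performance measures in operations research have the form

$$J_g(\theta)=\int g\,d\Pi_\theta,\qquad \Pi_\theta=\mu_{1,\theta}\times\cdots\times\mu_{k,\theta},\tag{1}$$

where $\mu_{i,\theta}$ is the distribution of the $i$th input and $\theta$ is a real parameter. Weak differentiation, introduced by Pflug [11] and extended by Heidergott and Vázquez-Abad [6], derives the smoothness of $J_g$ from that of the maps $\theta\mapsto\int f\,d\mu_{i,\theta}$, where $f$ ranges over a class $\mathscr D$ of test functions.

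Heidergott and Leahu [5] developed this calculus for finite products. They proved a product rule, a Leibniz rule of every order, and a product rule for analyticity, by which the Taylor series of $\Pi_\theta$ converges up to the smallest radius of the factors ([5, Theorems 6.1–6.3 and 7.4]). Their classes are built from a base set containing all bounded continuous functions and carry a weighted supremum norm.

This choice restricts the distributions, because differentiability then forces a Lipschitz bound in total variation. Even the stationary law of a linear recursion may be excluded (Example 2.1). On the other hand, waiting times, completion times and other $(\max,+)$ functionals are Lipschitz, so that testing against all continuous functions is more than these applications need. We therefore ask how much of the calculus remains valid when $\mathscr D$ is made smaller. Our answers are the following.

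- **First order.** For bounded Lipschitz costs, the product rule holds on all separable metric spaces. The factors need only be weakly differentiable at the point in question (Theorem 3.2).
- **Higher order.** For the same costs and every $n\ge2$, the $n$th order rule fails, even if the factors are $n$ times continuously differentiable in the dual norm. It fails at a point for two factors on an interval (Theorem 4.1). On a suitable compact metric space it fails at *almost every* $\theta$, with two factors for even $n$ and three for odd $n$ (Theorem 4.2). Only the last derivative can be lost (Proposition 4.1).
- **Analyticity.** If the factors are analytic with radii $R_1,\dots,R_k$ in the sense of Definition 2.2, then the product is analytic with the radius $r^*$ given by
$$\sum_{i=1}^k\arctan\frac{r^*}{R_i}=\frac\pi4\tag{2}$$
(Theorem 5.1). This value is optimal for *every* test space of continuous functions on a compact metric space that is not closed under uniform limits (Theorem 5.2).

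Thus, among test spaces of continuous functions that determine the measures on a compact metric space, only the space of all continuous functions retains the radius of [5, Theorem 7.4]. For equal radii, all the others lose the same factor $\tan(\pi/(4k))$.

Rhee and Glynn [12] treat Markov chain expectations, including higher derivatives, again in weighted supremum norms. Smaller test classes are used by Flynn [3], who differentiates stationary laws of contracting systems against $C^2$ costs, by Gwiazda et al. [4], who differentiate solutions of transport equations against $C^{1+\alpha}$ functions, and by Ríos-Zertuche [13], who characterizes derivatives against smooth functions. These three papers concern first derivatives. We know of no earlier determination of the order or the radius retained by products for smaller test classes.

Two of our positive results are applications of classical theory. Proposition 4.1 rests on the theorem on separately smooth functions (see Krantz [9]), and Theorem 5.1 on the cross theorem of Bernstein and Siciak (see Siciak [15] and Jarnicki and Pflug [8]). We include the short proofs. Our contributions are the first-order rule, the counterexamples, and the dichotomy. It is also classical that pure partial derivatives do not control mixed ones in the supremum norm (de Leeuw and Mirkil [1]). The difficulty in §4 is to produce this effect with positive measures whose derivatives are controlled against all Lipschitz functions, and to do so at almost every parameter value.

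Notation is fixed in §2. First derivatives are treated in §3, higher derivatives in §4, and analyticity in §5. Section 6 gives the application to stochastic activity networks.

## 2. General notation.

State spaces $(\mathbb S,\rho)$ are separable metric spaces, and products carry the sum metric. We write $\mu(f)=\int f\,d\mu$ and $\iota=\sqrt{-1}$. A *family* is a map $\theta\mapsto\mu_\theta$ from an open interval to the finite positive Borel measures on $\mathbb S$. All our examples consist of probability measures.

**Definition 2.1.** A *test space* on $\mathbb S$ is a Banach space $\mathscr D$ of bounded real Borel functions that contains the constants and satisfies $\|f\|_\infty\le\|f\|_{\mathscr D}$. The norm of $\mathscr D^*$ is denoted by $\|\cdot\|_*$.

We use in particular

- $\mathscr C_B(\mathbb S)$, the bounded continuous functions with the supremum norm;
- $\mathscr L(\mathbb S)$, the bounded Lipschitz functions with norm $\max\{\|f\|_\infty,\operatorname{Lip}f\}$.

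Following [5, §4.3], we define products of test spaces through *sections*, that is, functions obtained by fixing all arguments but one. The space $\mathscr D_1\otimes\cdots\otimes\mathscr D_k$ consists of the Borel functions $g$ whose sections in the $i$th argument lie in $\mathscr D_i$, for each $i$, and for which the supremum $\|g\|_\otimes$ of the norms of all sections is finite. It is again a test space. Note that
$$\mathscr L(\mathbb S_1)\otimes\cdots\otimes\mathscr L(\mathbb S_k)=\mathscr L(\mathbb S_1\times\cdots\times\mathbb S_k).$$

**Definition 2.2.** A family is *$\mathscr D$-differentiable at $\theta$*, or *of class $C^n$ on $\mathscr D$*, if $\theta\mapsto\mu_\theta(f)$ has the corresponding property for every $f\in\mathscr D$. It is *strongly of class $C^n$* if it is a $C^n$ map into $\mathscr D^*$. It is *$\mathscr D$-analytic at $\theta_0$ with radius $R$* if it is defined on $(\theta_0-R,\theta_0+R)$ and, for every $f\in\mathscr D$, the function $\mu_\theta(f)$ is the sum of its Taylor series at $\theta_0$ throughout that interval. Here $0<R<\infty$, and $R$ need not be maximal.

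Unlike in [5], derivatives need not be measures. They belong to $\mathscr D^*$ by the Banach–Steinhaus theorem. The same theorem shows that differentiability at $\theta$ implies

$$\|\mu_{\theta+\xi}-\mu_\theta\|_*=O(|\xi|)\qquad(\xi\to0),\tag{3}$$

and that the derivatives of a family of class $C^n$ are locally bounded in $\mathscr D^*$.

If the family is analytic at $0$ with radius $R$, we may apply the theorem to the functionals $r^m\mu_0^{(m)}/m!$ for $r<R$. It follows that

$$\mu_z:=\sum_{m\ge0}\frac{z^m}{m!}\mu_0^{(m)}\tag{4}$$

converges absolutely in norm for complex $|z|<R$.

**Example 2.1.** Let $\mu_\theta$ be the law of $X=\sum_{j\ge1}2^{-j}B_j$, where the $B_j$ are independent Bernoulli variables with mean $\theta\in(0,1)$. This is the stationary law of the recursion $x\mapsto(x+B)/2$. The measures $\mu_\theta$ are mutually singular, so by (3) the family is nowhere $\mathscr C_B$-differentiable.

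Let $X_m$ be the $m$th partial sum and let $f\in\mathscr L([0,1])$. Then $\mathbb E_\theta[f(X_m)-f(X_{m-1})]$ is a polynomial in $\theta$, whose modulus at $z\in\mathbb C$ is at most $2^{-m}(|z|+|1-z|)^m\operatorname{Lip}f$. Summing over $m$ shows that the family is $\mathscr L$-analytic at $1/2$ with radius $1/2$.

**Remark 2.1.** If $v>0$ is an integrable weight, then $\mu_\theta(vf)=(v\mu_\theta)(f)$. Since we allow finite measures, our positive results also cover weighted classes $v\mathscr D$ of unbounded costs.

## 3. Differentiability of product measures.

This section proves the product rule for Lipschitz costs. We first note that completeness of the test space is not enough.

**Example 3.1.** The family $\mu_\theta=\delta_\theta$ is differentiable on $\mathscr D=C^1([-1,1])$. The function $g(s,t)=st/\sqrt{s^2+t^2}$, with $g(0,0)=0$, belongs to $\mathscr D\otimes\mathscr D$. Yet $(\mu_\theta\times\mu_\theta)(g)=|\theta|/\sqrt2$.

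Lipschitz test functions exclude this behavior by controlling the mass that leaves a closed set.

**Lemma 3.1.** *If the family $\mu_\theta$ is $\mathscr L$-differentiable at $\theta$ and $K\subset\mathbb S$ is closed, then*
$$\lim_{\xi\to0}\int\min\{1,\rho(s,K)/|\xi|\}\,\mu_{\theta+\xi}(ds)=\mu_\theta(\mathbb S\setminus K).$$

*Proof.* If $K$ is empty, the integrand is $1$ and the claim is clear. Otherwise let $\xi_m\to0$ and put
$$A_m(u)=\xi_m^{-1}(\mu_{\theta+\xi_m}-\mu_\theta)\{s:\rho(s,K)>u\},\qquad 0\le u\le1.$$
For $b\in L^\infty[0,1]$, the function $f_b(s)=\int_0^{\min\{1,\rho(s,K)\}}b(u)\,du$ lies in $\mathscr L$. By Fubini's theorem,
$$\int_0^1bA_m\,du=\xi_m^{-1}(\mu_{\theta+\xi_m}-\mu_\theta)(f_b),$$
so these integrals converge for every $b$.

By the Vitali–Hahn–Saks theorem [2], a sequence in $L^1[0,1]$ with this property is uniformly integrable. Hence $\int_0^{|\xi_m|}A_m\,du\to0$. Up to sign, this integral equals
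$$(\mu_{\theta+\xi_m}-\mu_\theta)\big(\min\{1,\rho(\cdot,K)/|\xi_m|\}\big).$$
The integral with respect to $\mu_\theta$ tends to $\mu_\theta(\mathbb S\setminus K)$ by dominated convergence. $\square$

The next result lets the cost depend on the parameter. Formulas of this form combine pathwise and distributional derivatives, as in L'Ecuyer [10]. Here no density is assumed, and the pathwise derivative may be discontinuous.

**Theorem 3.1.** *Let the family $\mu_\theta$ be $\mathscr L$-differentiable at $\theta$. For small $\xi$, let $G_\xi\in\mathscr L$ satisfy $\operatorname{Lip}G_\xi\le L$ and $\|G_\xi-G_0\|_\infty\le L|\xi|$. If $(G_\xi-G_0)/\xi\to\dot G$ holds $\mu_\theta$-almost everywhere, then*
$$\frac d{d\xi}\Big|_{\xi=0}\mu_{\theta+\xi}(G_\xi)=\mu'_\theta(G_0)+\mu_\theta(\dot G).$$

*Proof.* Let $\xi_m\to0$ and $f_m=(G_{\xi_m}-G_0)/\xi_m$. We must show that $\mu_{\theta+\xi_m}(f_m)\to\mu_\theta(\dot G)$. Fix $\epsilon>0$ and consider the closed sets
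$$K_N=\{s:|f_m(s)-f_N(s)|\le\epsilon\text{ for all }m\ge N\}.$$
Almost every $s$ lies in $K_N$ for all large $N$. We may therefore fix $N$ with $\mu_\theta(\mathbb S\setminus K_N)\le\epsilon$.

For large $m$, the function $f_m-f_N$ is bounded by $2L$ and has Lipschitz constant at most $4L/|\xi_m|$. Thus
$$|f_m-f_N|\le\epsilon+4L\min\{1,\rho(\cdot,K_N)/|\xi_m|\}.$$
Integrate this against $\mu_{\theta+\xi_m}$, using Lemma 3.1, and against $\mu_\theta$. Since $\mu_{\theta+\xi_m}(f_N)\to\mu_\theta(f_N)$, we obtain
$$\limsup_m|\mu_{\theta+\xi_m}(f_m)-\mu_\theta(f_m)|\le2\epsilon\,(\mu_\theta(\mathbb S)+4L).$$
Now $\epsilon$ is arbitrary, and $\mu_\theta(f_m)\to\mu_\theta(\dot G)$ by dominated convergence. $\square$

**Theorem 3.2.** *If the families $\mu_{i,\theta}$, $1\le i\le k$, are $\mathscr L(\mathbb S_i)$-differentiable at $\theta$, then $\Pi_\theta$ is $\mathscr L(\mathbb S_1\times\cdots\times\mathbb S_k)$-differentiable at $\theta$, and*
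$$J_g'(\theta)=\sum_{i=1}^k\mu'_{i,\theta}(g_i),$$
*where $g_i$ is obtained by integrating all arguments of $g$ except the $i$th against their measures at $\theta$.*

*Proof.* By induction it suffices to treat two families $\mu_\theta$ and $\nu_\theta$. Put $G_\xi(s)=\nu_{\theta+\xi}(g(s,\cdot))$. The total mass of $\nu_{\theta+\xi}$ is bounded for small $\xi$, and hence so is $\operatorname{Lip}G_\xi$. By (3), $\|G_\xi-G_0\|_\infty=O(|\xi|)$. Moreover, $\dot G(s)=\nu'_\theta(g(s,\cdot))$ exists for every $s$.

Theorem 3.1 therefore applies, with $G_0=g_1$. Fubini's theorem and dominated convergence give $\mu_\theta(\dot G)=\nu'_\theta(g_2)$. $\square$

## 4. Higher-order derivatives.

We show that exactly one derivative can be lost at every order $n\ge2$. Section 4.1 bounds the loss and gives an example on an interval. Section 4.2 shows that the loss can occur almost everywhere.

### 4.1. The loss of one derivative.

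It is useful to give each factor its own parameter:

$$F(\theta_1,\dots,\theta_k)=(\mu_{1,\theta_1}\times\cdots\times\mu_{k,\theta_k})(g).\tag{5}$$

**Proposition 4.1.** *If each $\mu_{i,\theta}$ is of class $C^n$ on a test space $\mathscr D_i$, where $n\ge1$, then $\Pi_\theta$ is of class $C^{n-1}$ on $\mathscr D_1\otimes\cdots\otimes\mathscr D_k$.*

*Proof.* Integrate the $i$th argument first. Since the derivatives of $\mu_{i,\theta}$ are locally bounded in norm, we may differentiate under the remaining integrals. Thus $\partial_i^rF$ exists and is locally bounded for $r\le n$. Let $H$ be the product of $F$ with a smooth cutoff. Then $H$ is continuous and each $\partial_i^nH$ is bounded.

Take a smooth dyadic partition of unity $1=\beta(u)+\sum_{j\ge1}\varphi(2^{-j}u)$ in frequency space, where $\beta$ and $\varphi$ have compact support and $\varphi$ vanishes near $0$. Let $H=\sum_{j\ge0}H_j$ be the corresponding decomposition. We have $\varphi=\sum_iu_i^n\varphi_i$ with the smooth functions $\varphi_i=u_i^n\varphi/\sum_lu_l^{2n}$. Hence, for $j\ge1$, $2^{jn}H_j$ is a sum of convolutions of the functions $\partial_i^nH$ with fixed Schwartz kernels at scale $2^{-j}$. The derivatives of order $r$ of $H_j$ are therefore $O(2^{j(r-n)})$, and $H\in C^{n-1}$. $\square$

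**Theorem 4.1.** *Let $n\ge2$. There are probability measures $\mu_\theta$ on $[0,2\pi]$, strongly of class $C^n$ on $\mathscr L$, and a Lipschitz function $g$ on $[0,2\pi]^2$ such that $(\mu_\theta\times\mu_\theta)(g)$ has no $n$th derivative at $0$.*

*Proof.* Take a smooth $\phi$, supported in $[-2,2]$, with $\phi(u)=c(u+u^{n-1})$ on $[-1,1]$ for some $c>0$. Since $\phi(u)=O(|u|)$, we may scale $\phi$ so that $\sum_{j\ge1}|\phi(2^j\theta)|\le1/2$ for all $\theta$. With $\lambda_j=2^{nj}$, put
$$\mu_\theta(ds)=\Big(1+\sum_{j\ge1}j^{-1/6}\phi(2^j\theta)\cos\lambda_js\Big)\frac{ds}{2\pi}.$$
Integration by parts gives $\|\cos(\lambda_js)\,ds/2\pi\|_*\le1/\lambda_j$. The $r$th derivative of the $j$th term thus has norm at most $j^{-1/6}2^{(r-n)j}|\phi^{(r)}(2^j\theta)|$. For $r<n$ these bounds are uniformly summable. For $r=n$ they tend to zero uniformly and vanish outside the disjoint sets $\{1<2^j|\theta|<2\}$. All these series converge uniformly, so the family is strongly of class $C^n$.

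To construct the cost, we use the product of Salem and Zygmund [14]. Let $b_j=j^{-2/3}$ and
$$P_N(u)=\operatorname{Im}\prod_{j\le N}(1+\iota b_j\sin\lambda_ju).$$
These functions are bounded by $\exp(\frac12\sum b_j^2)$. The sums $\sum\epsilon_j\lambda_j$ with $\epsilon_j\in\{0,\pm1\}$ are distinct. Hence any weak* limit point $P$ of $(P_N)$ in $L^\infty$ has mean zero, and its sine coefficient at frequency $\lambda_j$ is $b_j$. Therefore $\gamma(u)=-\int_0^uP$ is periodic and Lipschitz, with cosine coefficient $b_j/\lambda_j$ at that frequency.

For $g(s,t)=\gamma(s-t)$, orthogonality gives
$$J_g(\theta)=\text{const}+\frac14\sum_{j\ge1}\frac{2^{-nj}}j\,\phi^2(2^j\theta).$$
We have $(\phi^2)^{(n)}(u)=c'+O(|u|)$ with $c'>0$. Consequently, for $\theta\ne0$,
$$J_g^{(n)}(\theta)=\frac{c'}4\sum_{j:\,2^j|\theta|\le2}\frac1j+O(1),$$
which tends to infinity as $\theta\to0$. By the mean value theorem, the continuous function $J_g^{(n-1)}$ has no finite derivative at $0$. $\square$

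### 4.2. Failure almost everywhere.

Fix $n\ge2$. Throughout this subsection, $k=2$ if $n$ is even and $k=3$ if $n$ is odd. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$. The example is assembled from smooth pieces on tori, and the metric is chosen last.

**Definition 4.1.** A *model* consists of a torus $M=\mathbb T^d$, a smooth symmetric function $g$ on $M^k$, strictly positive probability densities $q(\theta,\cdot)$ on $M$, and vector fields $V(\theta,\cdot)$ on $M$. Both $q$ and $V$ are smooth on $\mathbb T\times M$, and

$$\partial_\theta^nq=-\operatorname{div}(qV).\tag{6}$$

We write $\mathbb E_\theta$ for expectation when $s_1,\dots,s_k$ are independent with density $q(\theta,\cdot)$. With $t=(s_2,\dots,s_k)$, we set
$$J(\theta)=\mathbb E_\theta g,\qquad w(\theta,s_1,t)=V(\theta,s_1)\cdot\nabla_{s_1}g(s_1,t),\qquad W(\theta,s_1)=\max_t|w(\theta,s_1,t)|.$$

Our aim is to make $J^{(n)}$ large while $\mathbb E_\theta W$ stays bounded. The first lemma explains why.

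**Lemma 4.1.** *For every model there is a metric $\rho$ on $M$, bi-Lipschitz equivalent to the flat metric, for which all sections of $g$ are $1$-Lipschitz and every Lipschitz $f$ satisfies*
$$\Big|\frac{d^n}{d\theta^n}\int fq\,ds\Big|\le(\mathbb E_\theta W+1)\operatorname{Lip}_\rho f.$$

*Proof.* Take $\epsilon>0$ with $\epsilon\|V\|_\infty\le1$, and put
$$\rho(s,s')=\max_t|g(s,t)-g(s',t)|+\epsilon\operatorname{dist}(s,s').$$
By (6), the derivative in question equals $\int(V\cdot\nabla f)\,q\,ds$. At every point $s$ where $f$ is differentiable, and hence almost everywhere,
$$|V\cdot\nabla f|\le\operatorname{Lip}_\rho f\cdot\lim_{u\downarrow0}\frac{\rho(s+uV,s)}u=(W+\epsilon|V|)\operatorname{Lip}_\rho f.\qquad\square$$

Next we attach a rapidly varying model to a given one.

**Lemma 4.2.** *Let $A$ and $B$ be models, and let $\chi$ be smooth and symmetric on $M_A^k$. For each integer $\omega\ge1$ there is a model on $M_A\times M_B$ with*
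$$q=q_A(\theta,x)\,q_B(\omega\theta,y),\qquad g=g_A(\mathbf x)+\omega^{-n}\chi(\mathbf x)\,g_B(\mathbf y),$$
*where $\mathbf x\in M_A^k$ and $\mathbf y\in M_B^k$, such that*
$$\begin{aligned}w&=w_A(\theta,\mathbf x)+\chi(\mathbf x)\,w_B(\omega\theta,\mathbf y)+O(1/\omega),\\ J^{(n)}(\theta)&=J_A^{(n)}(\theta)+(\mathbb E_\theta\chi)\,J_B^{(n)}(\omega\theta)+O(1/\omega).\end{aligned}\tag{7}$$
*For fixed $A$, $B$ and $\chi$, the error terms are uniform in all variables.*

*Proof.* For $1\le r<n$, the function $\partial_\theta^rq_B$ has integral zero. Solving Poisson's equation on the torus gives a smooth field $U_r$ with $\partial_\theta^rq_B=-\operatorname{div}(q_BU_r)$. The ordinary Leibniz formula shows that (6) holds with
$$V=\Big(V_A(\theta,x),\ \ \omega^nV_B(\omega\theta,y)+\sum_{r=1}^{n-1}\binom nr\omega^r\,\frac{\partial_\theta^{n-r}q_A}{q_A}(\theta,x)\,U_r(\omega\theta,y)\Big).$$
Furthermore,
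$$\nabla_{x_1}g=\nabla_{x_1}g_A+O(\omega^{-n}),\qquad\nabla_{y_1}g=\omega^{-n}\chi\nabla_{y_1}g_B,$$
and $J=J_A+\omega^{-n}(\mathbb E_\theta\chi)J_B(\omega\theta)$. All functions involved are smooth on compact sets, so (7) follows. $\square$

We shall use the special case $\omega=1$, $g_B=0$, $M_B=\mathbb T$ and $q_B(\theta,y)=p(y-\theta)$, with $V_B=\partial_\theta^{n-1}q_B/q_B$. It leaves $J$ and $w$ exactly unchanged and adds a coordinate $\tau(s)\in\mathbb T$ to the state. By concentrating the smooth positive density $p$ near $0$, we can make $\mathbb E_\theta\operatorname{dist}(\tau(s_1),\theta)$ as small as we wish, uniformly in $\theta$. We call this operation *adding a clock*.

The following lemma is the central step. It makes $w$ small in mean while $J^{(n)}$ remains of order one.

**Lemma 4.3.** *There is a constant $C$, depending only on $n$, such that for every $\delta>0$ some model satisfies, for all $\theta$,*
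$$|w|\le C,\qquad\mathbb E_\theta|w|\le\delta,\qquad|J^{(n)}(\theta)-k\cos\theta|\le\delta.$$

*Proof.* Let $\eta=\min\{1,\delta/4\}$.

*Step 1: producing $J^{(n)}$.* Put $a(\theta)=\cos(\theta-n\pi/2)$, so that $a^{(n)}=\cos\theta$. Let $Z$ have an even, smooth, positive density $p$ on $\mathbb T$. For $b>0$, define a model on $\mathbb T$ by
$$q=p\big(s-a(\theta)/b\big),\qquad V=\frac{\partial_\theta^{n-1}(a'q)}{bq},\qquad g=b\sum_{i=1}^k\sin s_i.$$
Equation (6) holds because $\partial_\theta q=-\partial_s(a'q/b)$. Here $J=kb\sin(a/b)\,\mathbb E\cos Z$. For fixed $p$ and $b\to\infty$, we therefore have
$$w=\cos\theta\cos s_1+O(1/b),\qquad J^{(n)}=k\cos\theta\;\mathbb E\cos Z+O(1/b).$$
First concentrate $p$ near $0$, and then take $b$ large. This gives a model $A_0$ with
$$|w_0|\le2,\qquad\mathbb E_\theta|w_0-\cos\theta|\le\eta,\qquad|J_0^{(n)}-k\cos\theta|\le\eta.$$
Add a clock so accurate that $\chi=-k^{-1}\sum_i\cos\tau(s_i)$ satisfies $\mathbb E_\theta|\chi+\cos\theta|\le\eta$.

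*Step 2: a model with constant $J$ and $\mathbb E_\theta w=1$.* On $\mathbb T$, let
$$p_0(z)=\frac1{2\pi}\Big(1+\frac{\cos z+\cos2z}3\Big),\qquad q_B=p_0(y-\theta),\qquad V_B=\frac{\partial_\theta^{n-1}q_B}{q_B}.$$
Put
$$\gamma=\cos(y_1-y_2)\quad(n\text{ even}),\qquad\gamma=\sum_{i=1}^3\sin(3y_i-y_1-y_2-y_3)\quad(n\text{ odd}).$$
The function $\gamma$ is symmetric and invariant under common shifts, so $\mathbb E_\theta\gamma$ is constant. Integration by parts gives $\mathbb E_\theta[V_B\,\partial_{y_1}\gamma]=\mathbb E_\theta[\partial_{y_1}^n\gamma]$.

Both $\cos z$ and $\cos2z$ have mean $1/6$ under $p_0$. The last expectation is therefore $\pm1/36$ for even $n$ and $\pm(2^n-2)/216$ for odd $n$. As $n\ge2$, it is not zero. A suitable multiple $g_B$ of $\gamma$ thus gives a model $B$ with $J_B^{(n)}=0$ and $\mathbb E_\theta w_B=1$.

*Step 3: cancelling $w_0$.* Apply Lemma 4.2 $L$ times, starting from $A_0$. Each time, attach a new copy of $B$ with multiplier $\chi/L$. Choose the frequencies $\omega_1,\dots,\omega_L$ successively, so large that the errors in each line of (7) sum to at most $\eta$. The resulting model satisfies $|J^{(n)}-k\cos\theta|\le2\eta$ and
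$$\Big|w-w_0-\frac\chi L\sum_{j=1}^Lw_B(\omega_j\theta,\mathbf y_j)\Big|\le\eta.$$
In particular, $|w|\le C:=3+\|w_B\|_\infty$.

For fixed $\theta$, the $L$ summands are independent and have mean $1$. Hence
$$\mathbb E_\theta|w|\le\mathbb E_\theta|w_0+\chi|+\|w_B\|_\infty L^{-1/2}+\eta\le4\eta$$
for large $L$. $\square$

We now iterate, attaching further models only where $w$ is small.

**Lemma 4.4.** *Let $\vartheta$ be uniform on $\mathbb T$. For all $T,\epsilon>0$ there is a model with $\sup_\theta\mathbb E_\theta W\le C+1$ and $\mathbb P(|J^{(n)}(\vartheta)|\le T)\le\epsilon$.*

*Proof.* For a model $B$, let $\kappa(B)=\sup_\theta\mathbb E_\theta\max\{C,W_B\}$. We claim that, given any $B$ and $\eta>0$, there is for every sufficiently large integer $\omega$ a model $B'$ with

$$\kappa(B')\le\kappa(B)+\eta,\qquad\big|J_{B'}^{(n)}(\theta)-k\cos\theta-J_B^{(n)}(\omega\theta)\big|\le\eta\quad\text{for all }\theta.\tag{8}$$

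Let $A$ be given by Lemma 4.3 for a small $\delta$. Add a new clock $\tau$ to $A$, and put
$$\hat w(x_1,t)=w_A(\tau(x_1),x_1,t),\qquad e(\theta,x_1)=\max_t|\hat w(x_1,t)-w_A(\theta,x_1,t)|.$$
The function $w_A$ is Lipschitz in $\theta$ and does not depend on the new clock. We can thus arrange that $\mathbb E_\theta e\le\delta$, and then $\mathbb E_\theta|\hat w|\le2\delta$.

Take a smooth $\beta$ with $\mathbb I_{[-1,1]}\le\beta\le\mathbb I_{[-2,2]}$, and define
$$\chi(\mathbf x)=\prod_{i=1}^k\beta\big(\hat w(x_i,\mathbf x_{-i})/\sqrt\delta\big),$$
where $\mathbf x_{-i}$ omits the $i$th entry. This function is smooth and symmetric. By Markov's inequality, $\mathbb E_\theta\chi\ge1-2k\sqrt\delta$.

Let $B'$ be obtained from $A$, $B$ and $\chi$ by Lemma 4.2. Where $\chi=0$ we use $|w_A|\le C$. Where $\chi\ne0$ we have $|w_A|\le2\sqrt\delta+e$. Therefore (7) yields
$$\max\{C,W_{B'}\}\le\max\{C,W_B(\omega\theta,y_1)\}+2\sqrt\delta+e(\theta,x_1)+O(1/\omega).$$
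It also shows that the second expression in (8) is at most $\delta+2k\sqrt\delta\,\|J_B^{(n)}\|_\infty+O(1/\omega)$. Choosing first $\delta$ and then $\omega$ proves the claim.

As $\omega\to\infty$, the pair $(\vartheta,\omega\vartheta)$ converges in law to a pair of independent uniform variables, as its Fourier coefficients show. Start from a model with $g=0$ and apply (8) repeatedly. By induction on $N$, there is a sequence of models along which $\kappa\to C$ and $J^{(n)}(\vartheta)$ converges in law to $k\sum_{i=1}^N\cos\vartheta_i$, with the $\vartheta_i$ independent and uniform.

By the central limit theorem, this sum lies in $[-T,T]$ with probability less than $\epsilon$ when $N$ is large. Since $[-T,T]$ is closed, a sufficiently late model in the sequence has the required properties. $\square$

**Theorem 4.2.** *Let $n\ge2$, with $k=2$ for even $n$ and $k=3$ for odd $n$. There are a compact metric space $\mathbb S$, probability measures $\mu_\theta$ on $\mathbb S$, $\theta\in\mathbb R$, that are strongly of class $C^n$ on $\mathscr L(\mathbb S)$, and a cost $g\in\mathscr L(\mathbb S^k)$, such that $J_g(\theta)=\mu_\theta^k(g)$ has no $n$th derivative at Lebesgue-almost every $\theta$.*

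*Proof.* Choose models $A_1,A_2,\dots$ successively from Lemma 4.4. For $A_l$ use
$$\epsilon=2^{-l},\qquad T=2^{kl}\Big(l+\sum_{m<l}\|J_m^{(n)}\|_\infty\Big).$$
Let $\rho_l$ be the metric of Lemma 4.1 on $M_l$. Let $\Omega_l$ be positive integers, to be fixed below, so large that $\Omega_l^{-n}\operatorname{diam}(M_l,\rho_l)$ and $\Omega_l^{-n}\|g_l\|_\infty$ are at most $2^{-l}$.

*The space.* Let $\mathbb S$ be the disjoint union of the $M_l$ and a one-point set $M_\infty$. Give $M_l$ the metric $\Omega_l^{-n}\rho_l$. For $l\ne m$, put points of $M_l$ and $M_m$ at distance $2^{-\min\{l,m\}}$. This is a compact metric space.

*The family.* On $M_l$, let $\mu_\theta(ds)=2^{-l}q_l(\Omega_l\theta,s)\,ds$, and give $M_\infty$ no mass. Each piece is a smooth map into $\mathscr L(\mathbb S)^*$. By Lemma 4.1, its $n$th derivative has norm at most $2^{-l}(C+2)$, because the factor $\Omega_l^n$ cancels against the scaling of the metric. By $2\pi$-periodicity, its derivatives of orders $1,\dots,n-1$ are $O(2^{-l})$ as well. The family is thus strongly of class $C^n$.

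*The cost.* Let $g=\Omega_l^{-n}g_l$ on $M_l^k$ for finite $l$, and let $g=0$ elsewhere. Each section vanishes outside a single $M_l$. On that set it is $1$-Lipschitz and bounded by $2^{-l}$, which is at most the distance to the complement. Hence $g\in\mathscr L(\mathbb S^k)$, and
$$J_g(\theta)=\sum_{l\ge1}2^{-kl}\,\Omega_l^{-n}J_l(\Omega_l\theta).$$

Let $S_l$ be the $l$th partial sum of this series. Whatever the integers $\Omega_m$ are, the choice of $A_l$ gives $|S_l^{(n)}|\ge l$ outside a subset of $\mathbb T$ of normalized measure at most $2^{-l}$.

We now fix the $\Omega_l$ inductively. Let $\Delta_h^n$ denote the $n$th forward difference with step $h$. Once $\Omega_1,\dots,\Omega_l$ are chosen, take $0<h_l\le1/l$ with
$$\|h_l^{-n}\Delta_{h_l}^nS_l-S_l^{(n)}\|_\infty\le1.$$
Then require $2^n\Omega_m^{-n}\|g_m\|_\infty\le h_l^n$ for all $m>l$. Each $\Omega_m$ is subject to finitely many conditions, so this is possible. It ensures that $\|h_l^{-n}\Delta_{h_l}^n(J_g-S_l)\|_\infty\le1$.

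By the Borel–Cantelli lemma, almost every $\theta$ satisfies $|h_l^{-n}\Delta_{h_l}^nJ_g(\theta)|\ge l-2$ for all large $l$. At a point where $J_g^{(n)}$ exists, these quotients would converge to it. $\square$

**Remark 4.1.** The factor $2^n-2$ in Lemma 4.3 vanishes for $n=1$, in agreement with Theorem 3.2. We do not decide whether failure almost everywhere can occur on a Euclidean state space, or with two factors when $n$ is odd.

## 5. Weak analyticity.

We first establish the radius (2) for all test spaces, and then determine when it can be improved. The expansion point is $0$ throughout. The map
$$\psi_R(z)=\frac2\pi\log\frac{R+z}{R-z}$$
sends the disc $|z|<R$ conformally onto the strip $|\operatorname{Im}x|<1$, and sends $(-R,R)$ onto $\mathbb R$. It satisfies

$$|\operatorname{Im}\psi_R(z)|=\frac2\pi\arctan\frac{2R|\operatorname{Im}z|}{R^2-|z|^2}\le\frac4\pi\arctan\frac{|z|}R,\qquad\psi_R(\iota y)=\frac{4\iota}\pi\arctan\frac yR.\tag{9}$$

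### 5.1. A lower bound for the radius.

**Theorem 5.1.** *If $\mu_{i,\theta}$ is $\mathscr D_i$-analytic with radius $R_i$ for $1\le i\le k$, then $\Pi_\theta$ is $\mathscr D_1\otimes\cdots\otimes\mathscr D_k$-analytic with the radius $r^*$ defined by (2).*

*Proof.* Since $r^*$ depends continuously on the $R_i$, we may decrease them slightly. By (4), we can then assume that $\|\mu_{i,z}\|_*$ is bounded on $|z|<R_i$. In particular, the total masses are bounded.

Fix $g$, define $F$ by (5), and put
$$G(x)=F\big(\psi_{R_1}^{-1}(x_1),\dots,\psi_{R_k}^{-1}(x_k)\big),\qquad x\in\mathbb R^k.$$
Apply $\mu_{i,z}$ to the sections of $g$ in the $i$th argument. The result is bounded. It is also measurable in the other arguments, since its Taylor coefficients are limits of difference quotients. Integrating these arguments shows that $G$ extends holomorphically in $x_i$ to $|\operatorname{Im}x_i|<1$, with a bound independent of the other real variables. By Cauchy's estimate, $G$ is Lipschitz on $\mathbb R^k$.

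Let $H(x)=e^{-\sum x_i^2}G(x)$. Shifting the $i$th contour in its Fourier transform toward the boundary of the strip gives $|\hat H(u)|\le c\,e^{-|u_i|}$, with $c$ independent of $u$ and $i$. Hence
$$|\hat H(u)|\le c\,e^{-\max_i|u_i|}.$$
The inversion formula now extends $H$, and therefore $G$, holomorphically to the set $\sum_i|\operatorname{Im}x_i|<1$.

By (9), the function $G(\psi_{R_1}(z),\dots,\psi_{R_k}(z))$ is holomorphic for $|z|<r^*$. For real $z$ it equals $J_g(z)$. $\square$

### 5.2. Optimality for every test space that is not uniformly closed.

In this subsection, $\mathbb S$ is compact and $\mathscr D\subset\mathscr C_B(\mathbb S)$ is a test space. By the open mapping theorem, $\mathscr D$ is closed under uniform limits if and only if its norm is equivalent to the supremum norm.

The next lemma supplies a substitute for high-frequency oscillations in an arbitrary test space. It is a $K$-functional argument of the kind used to distinguish real interpolation spaces; compare Janson et al. [7].

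**Lemma 5.1.** *If $\mathscr D$ is not closed under uniform limits, then there is $c>0$ with the following property. For arbitrarily large $\Lambda$ there are $f\in\mathscr D$ and a signed measure $\sigma$ such that*
$$\|f\|_\infty=1,\quad\|f\|_{\mathscr D}=\Lambda,\quad|\sigma|(\mathbb S)\le1,\quad\|\sigma\|_*\le1/\Lambda,\quad\sigma(\mathbb S)=0,\quad\sigma(f)\ge c.$$

*Proof.* Call $f$ *splittable* if $f=f_0+f_1$ in $\mathscr D$ with $\|f_0\|_\infty\le\|f\|_\infty/8$ and $\|f_1\|_{\mathscr D}\le\|f\|_{\mathscr D}/8$. Put $\Gamma(f)=(\|f\|_\infty\|f\|_{\mathscr D})^{1/2}$. In such a splitting, the other norm of each piece is at most $9/8$ times that of $f$. Consequently,
$$\Gamma(f_0)+\Gamma(f_1)\le\tfrac34\Gamma(f).$$

Suppose that every unsplittable $h$ satisfied $\|h\|_{\mathscr D}\le\Lambda_0\|h\|_\infty$. Starting from any $f$, split repeatedly, setting aside the unsplittable pieces. The values of $\Gamma$ in generation $m$ sum to at most $(3/4)^m\Gamma(f)$. Since $\|\cdot\|_\infty\le\Gamma$, the sum of the remaining pieces tends to zero uniformly. The $\mathscr D$-norms of the pieces set aside sum to at most $4\sqrt{\Lambda_0}\,\Gamma(f)$. By completeness, their series converges in $\mathscr D$, and its sum must be $f$. It follows that $\|f\|_{\mathscr D}\le16\Lambda_0\|f\|_\infty$, contrary to the hypothesis.

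There are thus unsplittable functions $f$ with $\|f\|_\infty=1$ and $\Lambda=\|f\|_{\mathscr D}$ arbitrarily large. For such an $f$, the seminorm
$$N(h)=\inf\{\|h_0\|_\infty+\Lambda^{-1}\|h_1\|_{\mathscr D}:h=h_0+h_1\text{ in }\mathscr D\}$$
satisfies $N(f)\ge1/8$. The Hahn–Banach theorem gives a functional dominated by $N$ that equals $N(f)$ at $f$. Extend it to $\mathscr C_B(\mathbb S)$ and apply the Riesz representation theorem. We obtain a signed measure $\tilde\sigma$ with
$$|\tilde\sigma|(\mathbb S)\le1,\qquad\|\tilde\sigma\|_*\le1/\Lambda,\qquad\tilde\sigma(f)\ge1/8.$$

Let $a=\|1\|_{\mathscr D}\ge1$, so that $|\tilde\sigma(\mathbb S)|\le a/\Lambda$. Fix $s_0\in\mathbb S$ and put $\sigma=(\tilde\sigma-\tilde\sigma(\mathbb S)\delta_{s_0})/(1+a)$. For $\Lambda\ge16a$, this measure has all the required properties, with $c=1/(16(1+a))$. $\square$

Let $\mathscr E$ be the closed linear span in $\mathscr D^{\otimes k}$ of the products $f_1(s_1)\cdots f_k(s_k)$ with $f_i\in\mathscr D$. Its elements are jointly continuous.

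**Theorem 5.2.** *Let $\mathbb S$ be compact, let $\mathscr D\subset\mathscr C_B(\mathbb S)$ be a test space, let $k\ge2$, and let $R_1,\dots,R_k>0$.*

*(i) If $\mathscr D$ is closed under uniform limits, then every product of $\mathscr D$-analytic families with radii $R_i$ is $\mathscr D^{\otimes k}$-analytic with radius $\min_iR_i$.*

*(ii) Otherwise there are families of probability measures, $\mathscr D$-analytic with radii $R_i$, such that the Taylor series of $J_g$ has radius of convergence exactly $r^*$ for all $g$ in a residual subset of $\mathscr E$.*

*Proof.* (i) The two norms are equivalent. Each Taylor coefficient in (4) therefore extends to a signed measure whose total variation is at most a fixed multiple of its dual norm. The resulting series $\tilde\mu_{i,\theta}$ converges absolutely in total variation for $|\theta|<R_i$, and agrees with $\mu_{i,\theta}$ on $\mathscr D$.

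Since the sections of $g$ lie in $\mathscr D$, Fubini's theorem lets us replace the factors in (1) by the $\tilde\mu_{i,\theta}$, one at a time. Multiplying the series, as in [5, Theorem 7.4], proves the claim.

(ii) Choose $(f_j,\sigma_j,\Lambda_j)$ from Lemma 5.1 with $\Lambda_1\ge2$ and $\Lambda_j\ge\Lambda_{j-1}^j$ for $j\ge2$. Take a probability measure $\nu\ge\sum_j2^{-j}|\sigma_j|$, and define

$$\mu_{i,z}=\nu+\sum_{j\ge1}2^{-j}\cos\big(\psi_{R_i}(z)\log\Lambda_j\big)\,\sigma_j,\qquad|z|<R_i.\tag{10}$$

For real $z$ this is a probability measure. For complex $z$ the $j$th cosine has modulus at most $\Lambda_j$, so the series converges uniformly in the dual norm. The family is therefore $\mathscr D$-analytic with radius $R_i$.

Since $k\ge2$, we have $r^*<\min_iR_i$. Fix $y$ strictly between these numbers, and put $\alpha_i=(4/\pi)\arctan(y/R_i)$. Then $0<\alpha_i<1$ and $\sum_i\alpha_i>1$. At $z=\iota y$, the $j$th cosine in (10) equals $\cosh(\alpha_i\log\Lambda_j)$.

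Use $|\sigma_l(f_j)|\le1$ for $l<j$, and $|\sigma_l(f_j)|\le\Lambda_j/\Lambda_l$ for $l>j$. This gives
$$\mu_{i,\iota y}(f_j)\ge c\,2^{-j-1}\Lambda_j^{\alpha_i}-1-\Lambda_{j-1}-\Lambda_j\Lambda_{j+1}^{\alpha_i-1}.$$
By the growth of the $\Lambda_j$, the right-hand side is $\Lambda_j^{\alpha_i-o(1)}$ as $j\to\infty$. Hence

$$\frac1{\Lambda_j}\prod_{i=1}^k\mu_{i,\iota y}(f_j)\longrightarrow\infty.\tag{11}$$

By Theorem 5.1, the Taylor polynomials
$$T_N(g)=\sum_{m\le N}\frac{(\iota y)^m}{m!}J_g^{(m)}(0)$$
are well defined, and they are bounded linear maps from $\mathscr E$ to $\mathbb C$. The cost $g_j=f_j(s_1)\cdots f_j(s_k)$ has norm $\Lambda_j$. Since $J_{g_j}=\prod_i\mu_{i,\theta}(f_j)$, we have $T_N(g_j)\to\prod_i\mu_{i,\iota y}(f_j)$ as $N\to\infty$. Thus (11) implies $\sup_N\|T_N\|=\infty$.

By the Banach–Steinhaus theorem, $(T_N(g))_N$ is unbounded for all $g$ in a residual subset of $\mathscr E$. For these $g$, the radius of convergence is at most $y$. Intersect the residual sets along a sequence $y\downarrow r^*$, and use Theorem 5.1 for the reverse inequality. $\square$

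**Corollary 5.1.** *Suppose in addition that $\mathscr D$ determines the finite measures on $\mathbb S$. The largest radius guaranteed for products of $k$ families that are $\mathscr D$-analytic with radius $R$ is $R$ if $\mathscr D=\mathscr C_B(\mathbb S)$, and $R\tan(\pi/(4k))$ otherwise.*

*Proof.* By the Hahn–Banach theorem, $\mathscr D$ is uniformly dense. It is therefore uniformly closed only if it equals $\mathscr C_B(\mathbb S)$. Apply Theorem 5.2 with equal radii. $\square$

**Remark 5.1.** The proof of (ii) works for any Banach space $\mathscr E$ that is continuously embedded in $\mathscr D^{\otimes k}$ and contains the $g_j$ with norms $O(\Lambda_j)$. For $\mathscr D=C^r([0,1])$ with $r\ge1$, the Landau–Kolmogorov inequalities allow $\mathscr E=C^r([0,1]^k)$. Requiring the cost to be jointly $C^r$ thus does not improve the radius.

## 6. Application to stochastic activity networks.

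The completion time of an activity network is the maximum, over all paths, of the sum of the durations along the path. Heidergott and Leahu [5, §8.2] approximate its expectation by Taylor polynomials. For independent durations in a fixed bounded interval, the completion time belongs to $\mathscr L$, so Theorems 3.2 and 5.1 apply.

The radius cannot be improved for this class of costs. It is attained by parallel activities with identically distributed durations.

**Theorem 6.1.** *There is a family of probability measures $\mu_\theta$ on $[1,2]$, $\mathscr L$-analytic at $0$ with radius $1$, with the following property. For every $k\ge2$ and independent $X_1,\dots,X_k$ with law $\mu_\theta$, the Taylor series at $0$ of*
$$J(\theta)=\mathbb E_\theta\max\{X_1,\dots,X_k\}$$
*has radius of convergence exactly $\tan(\pi/(4k))$.*

*Proof.* For $l\ge1$, assign to the point $2-2^{1-l}$ the mass
$$p_l(\theta)=\frac{1+\cos\big(l\,\psi_1(\theta)\log2\big)}{2l(l+1)},\qquad-1<\theta<1.$$
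These masses sum to at most $1$. Assign the remainder to the point $2$. For $f\in\mathscr L$,
$$\mu_\theta(f)=f(2)+\sum_{l\ge1}p_l(\theta)\big(f(2-2^{1-l})-f(2)\big).$$
On the unit disc we have $|p_l(z)|\le2^l/(l(l+1))$, so this series converges uniformly there. The family is thus analytic with radius $1$. By Theorem 5.1, the radius of $J$ is at least $\tan(\pi/(4k))$.

Integrating the distribution function of the maximum gives
$$J(\theta)=2-\sum_{j\ge1}2^{-j}\big(p_1(\theta)+\cdots+p_j(\theta)\big)^k.$$
Consider
$$Q(\alpha)=\sum_{j\ge1}2^{-j}\Big(\sum_{l\le j}\frac{1+\cosh(l\alpha\log2)}{2l(l+1)}\Big)^k.$$
For $\alpha\ge0$, the inner sum lies between $2^{j\alpha}/(4j(j+1))$ and $2^{j\alpha}$. Hence $Q(\alpha)$ is finite for $0\le\alpha<1/k$ and infinite for $\alpha>1/k$. Each term is a power series in $\alpha$ with nonnegative coefficients. By Tonelli's theorem, $Q$ is a power series with radius exactly $1/k$.

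For small purely imaginary $\alpha$, the number $\theta=\iota\tan(\pi\alpha/4)$ is real and $\psi_1(\theta)=\iota\alpha$. Therefore

$$Q(\alpha)=2-J\big(\iota\tan(\pi\alpha/4)\big)\tag{12}$$

for these $\alpha$, and hence in a complex neighborhood of $0$.

The Taylor coefficients of the tangent are nonnegative, so $|\tan(\pi\alpha/4)|\le\tan(\pi|\alpha|/4)$ for $|\alpha|<2$. If the radius of $J$ exceeded $\tan(\pi/(4k))$, then (12) would extend $Q$ holomorphically to a disc of radius greater than $1/k$. This is impossible. $\square$

For two parallel activities the radius is $\sqrt2-1$, although every Lipschitz function of a single duration has an expectation whose Taylor series converges on all of $(-1,1)$.

## References

[1] de Leeuw, K., H. Mirkil. 1964. A priori estimates for differential operators in $L_\infty$ norm. *Illinois J. Math.* **8** 112–124.

[2] Dunford, N., J. T. Schwartz. 1958. *Linear Operators, Part I*. Interscience, New York.

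[3] Flynn, T. 2016. Forward sensitivity analysis for contracting stochastic systems. arXiv:1610.09456.

[4] Gwiazda, P., S. C. Hille, K. Łyczek, A. Świerczewska-Gwiazda. 2018. Differentiability in perturbation parameter of measure solutions to perturbed transport equation. arXiv:1806.00357.

[5] Heidergott, B., H. Leahu. 2010. Weak differentiability of product measures. *Math. Oper. Res.* **35**(1) 27–51.

[6] Heidergott, B., F. Vázquez-Abad. 2008. Measure-valued differentiation for Markov chains. *J. Optim. Theory Appl.* **136**(2) 187–209.

[7] Janson, S., P. Nilsson, J. Peetre. 1984. Notes on Wolff's note on interpolation spaces. *Proc. London Math. Soc.* **48** 283–299.

[8] Jarnicki, M., P. Pflug. 2011. *Separately Analytic Functions*. European Mathematical Society, Zürich.

[9] Krantz, S. G. 1983. Lipschitz spaces, smoothness of functions, and approximation theory. *Exposition. Math.* **1** 193–260.

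[10] L'Ecuyer, P. 1990. A unified view of the IPA, SF, and LR gradient estimation techniques. *Management Sci.* **36**(11) 1364–1383.

[11] Pflug, G. 1996. *Optimization of Stochastic Models*. Kluwer Academic, Boston.

[12] Rhee, C.-H., P. Glynn. 2017. Lyapunov conditions for differentiability of Markov chain expectations: The absolutely continuous case. arXiv:1707.03870.

[13] Ríos-Zertuche, R. 2018. Existence of differentiable curves in convex sets and the concept of direction of the flow in mass transportation. arXiv:1810.05999.

[14] Salem, R., A. Zygmund. 1947. On a theorem of Banach. *Proc. Natl. Acad. Sci. USA* **33** 293–295.

[15] Siciak, J. 1969. Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$. *Ann. Polon. Math.* **22** 145–171.
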